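# How Long Does a One-shot Conditional Generator Last? Sharp Limits, Attained by MMD and Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many times can a trained conditional generator be called before its output stops passing for real data? Suppose it is trained on $n$ pairs from a $\beta$-Hölder conditional density, with $d$ covariates and $p$ responses, and is then called at $N$ fresh covariates. We determine the minimax total variation distance between the generated sample and a real one, up to logarithmic factors, for all $n,N,\beta,d,p$. When $d+p\le4\beta$, the best generator lasts for $n^{4\beta/(4\beta+d+p)}$ calls. This limit is set by the rate of goodness-of-fit testing, and an undersmoothed conditional MMD minimizer attains it. When $d+p>4\beta$, a corrected nearest neighbor resampler is optimal. It lasts for at least $n^{\min\{1/2,\,2(\beta\wedge2)/d\}}$ calls, whatever the value of $p$. Both limits are polynomially larger than those implied by estimation theory. We also find their price. A generator that is minimax optimal as an estimator never has optimal lifetime, and every generator that lasts beyond $n^{2\beta/(d+p)}$ calls must, in the worst case, copy its training data.

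## 1. Introduction

A one-shot conditional generator is a map $\hat g$, learned from pairs $(X_j,Y_j)_{j\le n}$, that turns a covariate $x$ and independent noise $\eta$ into a response $\hat g(\eta,x)$. It is trained once and called many times. Its outputs are then used as data, in simulation-based inference, imputation and randomization tests.

Chatterjee, Choudhury and Hore (2025) train such a generator, CGMMD, by minimizing a nearest neighbor estimate of the expected conditional maximum mean discrepancy (ECMMD). Their error bound deteriorates with the covariate dimension. By analogy with density estimation, they suggest that this difficulty belongs to conditional sampling itself. Other analyses give estimation rates for conditional generators, several of them minimax optimal (Tang et al., 2024; Chai et al., 2026; Huang et al., 2026; Park et al., 2026).

These results measure the distance from the learned law to the true law. A user of the generator needs the $N$ outputs to behave jointly like $N$ real observations. An estimation bound gives a sufficient condition for this. With $D=d+p$, the optimal Hellinger error is $n^{-\beta/(2\beta+D)}$, which justifies
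$$N\ll n^{2\beta/(2\beta+D)}\tag{1.1}$$
calls. We show that (1.1) is never the true limit, and we identify that limit. Appendix A discusses related work.

### 1.1. The Lifetime of a Generator

By the *lifetime* we mean the largest $N$ for which no test can distinguish $N$ generated pairs from $N$ real ones. The test may know the true distribution, but it does not see the training set. Within the lifetime, every procedure applied to the generated sample keeps its level, power and coverage.

Two effects limit the lifetime. The outputs are *biased*, and they are *dependent*, because they share a training set. To remove bias a generator must respond to fine features of its training data, and this response makes its outputs cluster.

### 1.2. Main Contributions

- **The minimax error.** Theorem 4.1 gives matching upper and lower bounds for every number of calls. The lower bound covers every architecture and training method, including CGMMD, GANs and diffusion models.
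- **MMD or nearest neighbors.** An ECMMD minimizer attains the optimal lifetime when $D<4\beta$, and a nearest neighbor generator attains it when $D\ge4\beta$. Neither needs any smoothness of the covariate density.
- **Accuracy against lifetime.** Theorem 4.5 gives the smallest estimation error compatible with a prescribed lifetime. It also gives a threshold beyond which memorization is necessary.

## 2. Technical Background

Let $Z=(X,Y)$ take values in $\mathcal Z=\mathbb T^d\times[0,1]^p$, with $d\ge0$ and $p\ge1$. We use the flat torus $\mathbb T^d$ to avoid boundary effects. The case $d=0$ is unconditional generation.

Fix $\beta>0$ and $L\ge2$, and put $\ell=\lceil\beta\rceil-1$. The norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder seminorms of those of order $\ell$.

**Assumption 2.1.** The law $P$ of $Z$ has density $\pi(x)f(x,y)$, where:

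1. the covariate density satisfies $1/L\le\pi\le L$;
2. the conditional density satisfies $f\ge1/L$ and $\|f\|_{C^\beta}\le L$.

Write $\mathcal P$ for the set of these laws.

### 2.1. Generators and Their Sampling Error

A training procedure maps i.i.d. data $Z_1,\dots,Z_n\sim P$, and possibly extra randomness, to a measurable function $\hat g(\eta,x)$. By noise outsourcing, this is the same as producing an arbitrary Markov kernel from $x$ to $y$.

The generator is called at fresh covariates $X_i'\sim\pi$ with fresh noise, giving $Z_i'=(X_i',\hat g(\eta_i,X_i'))$. Given $\hat g$, these pairs are i.i.d. from a law $\hat P$ whose $X$-marginal is $\pi$. Define
$$\mathrm{Err}_N(\hat g,P)=\mathrm{TV}\big(\mathbb E[\hat P^{\otimes N}],\,P^{\otimes N}\big),\qquad \mathcal E(n,N)=\inf_{\hat g}\sup_{P\in\mathcal P}\mathrm{Err}_N(\hat g,P).$$
The expectation is over training, and the infimum is over training procedures. Both quantities are nondecreasing in $N$.

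### 2.2. Notation

Throughout, $\Lambda=\log n$ and $n$ is sufficiently large. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $(d,p,\beta,L)$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

For $1/r\in\mathbb N$, partition $[0,1]^p$ into cubes of side $r$. Let $\mathsf K_r$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $\ell$. It vanishes unless its two arguments lie in the same cube, and
$$|\mathsf K_r|\lesssim r^{-p},\qquad\int\mathsf K_r(y',y)\,dy=1.$$

## 3. Two Generators

### 3.1. An ECMMD Minimizer

Let $\mathcal K_r$ be the reproducing kernel Hilbert space of $\mathsf K_r$. For a candidate conditional mean embedding $\mu:\mathbb T^d\to\mathcal K_r$, consider
$$\hat{\mathcal L}(\mu)=\frac1n\sum_{j=1}^n\|\mathsf K_r(Y_j,\cdot)-\mu(X_j)\|_{\mathcal K_r}^2.$$
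Its expectation is the squared ECMMD plus a constant. We minimize it over maps that are polynomial of degree at most $\ell$ on each covariate cube of side $r$. The minimizer is
$$\hat f(x,y)=\sum_j a_j(x)\,\mathsf K_r(Y_j,y),\tag{3.1}$$
where $a_j(x)$ are the least squares weights on the cube containing $x$. If $\hat f$ is unique and is a conditional density, the generator $\hat g_r$ samples from it. Otherwise it returns uniform responses.

### 3.2. Corrected Nearest Neighbor Resampling

If $d=0$, the generator $\hat g_{\rm NN}$ returns a uniformly chosen training response. Suppose $d\ge1$. Put $n'=n/\Lambda^{10}$ and $R=\lceil\Lambda^2\rceil$. Define three scales, each rounded up to an integer power of two:
$$T\approx n'^{-1/d},\qquad h\approx n'^{-\frac{d+2}{d(D+2)}},\qquad H\approx n'^{-1/D}.$$
Then $T<h<H$ and $h^{D+2}\asymp T^2H^D$.

For a dyadic covariate cube $Q$, let $3Q$ be the concentric cube with three times the side. Divide $3Q$ into $m_0^d$ equal subcubes, where $m_0$ is a large fixed multiple of 3. A *stencil on $Q$* consists of one training pair $(\xi_a,\upsilon_a)$ from each subcube $a$. Every $x\in Q$ is a convex combination of the $\xi_a$, because each closed orthant at $x$ contains one of them.

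Training stores $R$ stencils for each dyadic cube of side $T$. When $\beta>2$ it also stores auxiliary stencils, specified in Appendix B.2.

**Algorithm 1: one call of $\hat g_{\rm NN}$ at $x$.** For $i=1,\dots,R$:

1. Take the $i$th stencil of the cube containing $x$, and convex weights with $\sum_a\alpha_a\xi_a=x$.
2. Propose $y=\upsilon_a$ with probability $\alpha_a$.
3. Compute the correction $W$ in (B.3), or set $W=0$ if $\beta\le2$. Let $\bar W$ be $W$ clipped to $[-1,1]$.
4. With probability $(1-\bar W)/2$, return $y$ and stop.

If all attempts fail, return a uniform response.

Convex weights remove the first-order bias, and the rejection step reduces the remainder. Nothing is updated between calls, so this is a generator in the sense of Section 2.1.

## 4. Analysis and Optimality Guarantees

Section 4.1 determines the minimax error and the lifetime. Section 4.2 describes what a long lifetime costs. The proofs are in Appendices B–D.

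### 4.1. Non-Asymptotic Error Bounds

Define the effective smoothness
$$s=\begin{cases}\beta,&\beta\le2,\\[2pt] 2+(\beta-2)\dfrac{d+2}{d+p+2},&\beta>2,\end{cases}$$
and the two terms
$$\mathsf B=\sqrt N\,n^{-s/d},\qquad \mathsf V=\min\left\{\frac{N(N-1)}n,\ \sqrt N\Big(\frac{\sqrt N}n\Big)^{\frac{2\beta}{2\beta+D}}\right\}.$$
When $d=0$, set $s/d=\infty$ and $\mathsf B=0$.

**Theorem 4.1.** *Under Assumption 2.1, for all $N\ge1$,*
$$c\,\min\{1,\ \Lambda^{-C}(\mathsf B+\mathsf V)\}\ \le\ \mathcal E(n,N)\ \le\ \Lambda^C(\mathsf B+\mathsf V).$$
*The lower bound holds even if $\pi$ is known to be uniform.*

The term $\mathsf B$ is the cost of answering at covariates that were never observed. The term $\mathsf V$ is the cost of reusing one trained object. It is present even when $d=0$, where a sampler with memory could release $n$ exact observations by reading out its training set.

The upper bound comes from the following guarantees.

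**Proposition 4.2.** *Uniformly over $P\in\mathcal P$:*

*(a) If $r\le c$ and $nr^D\ge\Lambda^3$, then*
$$\mathrm{Err}_N(\hat g_r,P)\lesssim\sqrt N\,r^\beta+\frac{\Lambda N}{n\,r^{D/2}},\qquad \mathbb E\,\mathrm{TV}(\hat P,P)\lesssim r^\beta+\frac{\Lambda}{\sqrt{nr^D}}.$$

*(b) $\mathrm{Err}_N(\hat g_{\rm NN},P)\le\Lambda^C\big(\mathsf B+N(N-1)/n\big)$.*

**Corollary 4.3 (Lifetime).** *Let*
$$\gamma=\begin{cases}\dfrac{4\beta}{4\beta+D},&D\le4\beta,\\[8pt] \min\Big\{\dfrac12,\dfrac{2s}d\Big\},&D>4\beta.\end{cases}$$
*Then $\mathcal E(n,N)\to0$ if $N\le n^\gamma\Lambda^{-C}$, and $\mathcal E(n,N)\ge c$ if $N\ge n^\gamma\Lambda^C$.*

The three regimes are illustrated below for $\beta=2$.

| $d$ | $p$ | Calls justified by (1.1) | Lifetime | Limiting effect |
|---|---|---|---|---|
| 1 | 1 | $n^{2/3}$ | $n^{4/5}$ | overdispersion |
| 4 | 100 | $n^{1/27}$ | $n^{1/2}$ | repeated neighbors |
| 16 | 100 | $n^{1/30}$ | $n^{1/4}$ | distance to neighbors |

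For fixed $\beta$, the exponent $\gamma$ tends to zero as $d\to\infty$. In this model, that confirms the suggestion of Chatterjee et al. (2025) about the covariate dimension. The analogy with density estimation fails for the response dimension, since $\gamma\ge\min\{1/2,\,2(\beta\wedge2)/d\}$ for every $p$.

**Remark 4.4.** Let $D<4\beta$. At the lifetime, $N^{-1/2}=n^{-2\beta/(4\beta+D)}$, which is the minimax separation rate for goodness-of-fit testing (Ingster, 1987). Generating $N$ observations therefore takes as much training data as *testing* at accuracy $N^{-1/2}$.

For $N\ge\sqrt n$, the bandwidth $r\asymp(\Lambda^2N/n)^{2/D}$ in Proposition 4.2(a) works throughout the lifetime. It depends on the planned number of calls and not on $\beta$.

### 4.2. Accuracy and Memorization

Fix $\alpha$ with $2\beta/(2\beta+D)<\alpha<\gamma$, and let $N=\lfloor n^\alpha\rfloor$. Call a sequence of training procedures *valid* if $\sup_{P\in\mathcal P}\mathrm{Err}_N(\hat g,P)\to0$. Constants may now depend on $\alpha$.

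**Theorem 4.5.**

*(a) Every valid sequence satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat P,P)\ \ge\ \Lambda^{-C}\min\Big\{1,\ \big(N^{D/(2\beta)}/n\big)^{1/2}\Big\},$$
*and some valid sequence attains this bound up to a power of $\Lambda$.*

*(b) Suppose $\alpha>2\beta/D$. Let $\mathcal N$ be the set of points within sup-distance $(\Lambda^4/\sqrt N)^{1/\beta}$ of a training pair. For every valid sequence and all large $n$, there is $P\in\mathcal P$ with*
$$\mathbb E\,\hat P(\mathcal N)\ge c,\qquad\text{although}\qquad P(\mathcal N)\le n^{-c}.$$

The bound in (a) is polynomially larger than $n^{-\beta/(2\beta+D)}$. So for any generator that attains the minimax estimation rate, the exponent in (1.1) cannot be improved.

The range of $\alpha$ in (b) is nonempty exactly when $D>4\beta$. In that range a constant fraction of the outputs must be near-copies of training pairs, whatever the architecture. Some form of nearest neighbor resampling is then unavoidable.

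## 5. Conclusion

We determined how many calls a trained conditional generator can support. In low dimension the answer is the testing rate, attained by minimizing ECMMD. In high dimension it is attained by nearest neighbors, and reaching it requires memorization.

The bounds leave logarithmic gaps and assume densities bounded away from zero. The guarantee averages over training, so it does not cover an analyst who also uses the training set. The lower bounds apply to neural generators, but our upper bounds use explicit constructions. Whether a neural network trained by gradient descent can reach the same lifetime remains open.

# Supplementary Materials

## A. Selected Background and Influences

**Sampling versus estimation.** If error is measured conditionally on the training set, sampling and estimation have the same minimax rates under mild conditions (Singh et al., 2018). Our criterion is that of sample amplification (Axelrod et al., 2020, 2022), which is the closest earlier framework. An amplifier may coordinate its outputs and can produce more than $n$ of them. A trained generator has conditionally i.i.d. outputs, and Corollary 4.3 shows that this restriction costs a power of $n$.

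Cui and Liu (2025) reduce the training-averaged bias of a single posterior draw when the likelihood is known. The question of how many events a trained generator can supply is also studied in particle physics (Diefenbacher et al., 2026).

**Resampling.** The term $N(N-1)/n$, and its improvement on finite alphabets, appear in comparisons of sampling with and without replacement (Stam, 1978; Diaconis and Freedman, 1980). Sen et al. (2017) bound the total variation bias of nearest neighbor resampling. Falk et al. (2010) and Bugni et al. (2026) compare the responses of $k$ nearest neighbors with $k$ ideal draws at one covariate value. These bounds use at most two derivatives and concern particular procedures. Bhattacharjee et al. (2023) formalize data copying.

**Techniques.** We use Ingster's second moment method, collision statistics (Goldreich and Ron, 2000) and local polynomial reproduction (Wendland, 2004). The acceptance step is in the spirit of Bernoulli factories (Keane and O'Brien, 1994). Its truncated product expansion resembles that of Robins et al. (2008). Lemma C.1 is a relative of the bias-variance inequalities of Derumigny and Schmidt-Hieber (2023), but it involves only the positive part of the score.

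## B. Proofs of the Upper Bounds

### B.1. Proof of Proposition 4.2(a)

On each covariate cube $Q$, use a fixed orthonormal polynomial basis of the unit cube, with its argument rescaled to $Q$. By Bernstein's inequality, w.o.p. every cube contains $O(nr^d)$ covariates and has Gram matrix at least $cnr^d$ times the identity. Condition on such covariates.

The weights $a_j$ then reproduce polynomials of degree at most $\ell$. Each is supported on the cube containing $X_j$, and $|a_j|\lesssim(nr^d)^{-1}$. In particular $\int\hat f(x,y)\,dy=1$.

Let $\bar f$ be the conditional mean of $\hat f$, and put $\zeta=\hat f-\bar f$. The Taylor polynomial of $f$ at $(x,y)$ is reproduced in both variables, so $\|\bar f-f\|_\infty\lesssim r^\beta$. With $\bar P=\pi\bar f$, tensorization of the Hellinger distance gives
$$\mathrm{TV}(\bar P^{\otimes N},P^{\otimes N})\lesssim\sqrt N\,r^\beta.$$

At each point, $\zeta$ is a sum of independent centered terms. The terms are $O(1/(nr^D))$, and so is their total variance. On each cube of $\mathcal Z$, the function $\zeta$ is a polynomial of bounded degree, so its supremum is controlled by boundedly many values. Bernstein's inequality and a union bound show that
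$$G=\{\|\zeta\|_\infty\le\Delta\},\qquad\Delta=C\Lambda(nr^D)^{-1/2},$$
holds w.o.p. On $G$ we have $\hat f>0$. This proves the bound on $\mathbb E\,\mathrm{TV}(\hat P,P)$.

Let $(\zeta',G')$ be a copy of $(\zeta,G)$ built from the same covariates and independent responses. Write $\langle\zeta,\zeta'\rangle=\int\pi\zeta\zeta'/\bar f$. Then
$$1+\chi^2\big(\mathbb E[\hat P^{\otimes N}\mid G]\,\big\|\,\bar P^{\otimes N}\big)=\mathbb E\big[(1+\langle\zeta,\zeta'\rangle)^N\mid G,G'\big]\le\frac{\mathbb E\big[1_Ge^{N\langle\zeta,\zeta'\rangle}\big]}{\mathbb P(G)^2}.$$
Fix $\zeta$ with $\|\zeta\|_\infty\le\Delta$. Since $\int|a_j|\lesssim1/n$ and $\int|\mathsf K_r(y',y)|\,dy\lesssim1$, the variable $\langle\zeta,\zeta'\rangle$ is a sum of $n$ independent centered terms, each $O(\Delta/n)$. By Hoeffding's lemma, the right side is at most $\mathbb P(G)^{-2}\exp(CN^2\Delta^2/n)$. Hence
$$\mathrm{TV}\big(\mathbb E[\hat P^{\otimes N}],\bar P^{\otimes N}\big)\lesssim N\Delta/\sqrt n.$$
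The triangle inequality and averaging over the covariates complete the proof. ∎

### B.2. The Correction

In this subsection $d\ge1$. We treat all stencils as independent, with each pair distributed as $(X,Y)$ given that $X$ lies in its subcube. Section B.3 justifies this. Whenever weights are not unique, we take those of least Euclidean norm.

Given the positions $\xi_a$ in a proposal stencil, the proposal has density
$$q(y)=\sum_a\alpha_af(\xi_a,y)\in[1/L,L].$$
Put $\Delta(y)=q(y)-f(x,y)$. Since $\sum_a\alpha_a\xi_a=x$, we have $|\Delta|\lesssim T^{\beta\wedge2}$. For $\beta>2$ we now construct a small random variable whose mean is close to $\Delta(y)/q(y)$.

**Stored objects.** Let $b_l=2^{-l}H$ for $0\le l\le J$, where $b_J=h$. Put
$$\mu_l=\Lambda^42^{-lD},\qquad\nu_l=\mu_lb_l^{-p}.$$
For each attempt $i\le R$, index $0\le k\le R$, level $l$ and dyadic cube $Q$ of side $b_l$, store a Poisson$(\nu_l)$ number of stencils on $Q$. From each one keep all positions, one uniformly chosen index $a$, and the response $\upsilon_a$.

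The retained records form a Poisson process. Its portions with responses in different dyadic cubes $I\subset[0,1]^p$ of side $b_l$ are independent.

**Probes.** Condition on $x$, the proposal positions and the proposal $y$. At level $l$, let $Q\ni x$ and $I\ni y$. On polynomials $u$ of degree at most $\ell$, define
$$\Gamma_1u=\sum_a\alpha_au(\xi_a),\qquad\Gamma_0u=\Gamma_1u-u(x).$$
Relative to the sup norm on $3Q$, we have $\|\Gamma_1\|\le1$. Taylor's formula and Markov's polynomial inequality give $\|\Gamma_0\|\lesssim(T/b_l)^2$.

For $m_0$ large, Markov's inequality also gives $\sup_{3Q}|u|\le2\max_a|u(\xi_a')|$ for any stencil $(\xi'_a,\upsilon'_a)$ on $Q$. By duality, every functional $\Gamma$ has a representation $\Gamma u=\sum_ac_au(\xi_a')$ with $|c_a|\le2\|\Gamma\|$. The *probe* of $\Gamma$ is
$$\hat\Gamma=\frac{m_0^d}{\nu_l}\sum_{\text{records with }\upsilon'_a\in I}c_a\,\mathsf K_{b_l}(\upsilon_a',y).$$
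Its mean is $\mathbb E\sum_ac_a\int\mathsf K_{b_l}(\upsilon,y)f(\xi_a',\upsilon)\,d\upsilon$. Replace $f$ by its Taylor polynomial at $(x,y)$, both here and in $q$ and $\Delta$. The errors are $O(\|\Gamma\|b_l^\beta)$ and $O(T^\beta)$ respectively, so
$$\mathbb E\hat\Gamma_1=q(y)+O(b_l^\beta),\qquad\mathbb E\hat\Gamma_0=\Delta(y)+O(T^2b_l^{\beta-2}).\tag{B.1}$$
A probe is a compound Poisson sum with rate $O(\mu_l)$ and jumps $O(\|\Gamma\|/\mu_l)$. By Lemma E.1,
$$\|\hat\Gamma-\mathbb E\hat\Gamma\|_{L^R}\lesssim\|\Gamma\|\big(\sqrt{R/\mu_l}+R/\mu_l\big)\lesssim\|\Gamma\|\,2^{lD}/\Lambda.\tag{B.2}$$

**Definition of $W$.** Using the process indexed by $(i,k,l)$, set $V_{0,l}=\hat\Gamma_0$, and $V_{k,l}=1-\hat\Gamma_1/L$ for $k\ge1$. Put $U_{k,0}=V_{k,0}$ and $U_{k,l}=V_{k,l}-V_{k,l-1}$ for $l\ge1$. Variables with different $k$ are independent. Define
$$W=\frac1L\sum_{j=0}^R\ \sum_{l_0+\dots+l_j\le J}\ \prod_{k=0}^jU_{k,l_k}.\tag{B.3}$$

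**Lemma B.1.** *For $\beta>2$, $\ \mathbb E\bar W=\Delta(y)/q(y)+O(\Lambda T^2h^{\beta-2})$.*

*Proof.* Let $\kappa=1-L^{-2}$, so that $0\le1-q/L\le\kappa$. Write $u_{k,l}=\mathbb EU_{k,l}$. By (B.1), for $k,l\ge1$,
$$|u_{0,0}|\lesssim T^2,\quad|u_{0,l}|\lesssim T^2b_l^{\beta-2},\quad|u_{k,0}|\le\kappa+CH^\beta,\quad|u_{k,l}|\lesssim b_l^\beta.$$

First let every $l_k$ in (B.3) range freely over $\{0,\dots,J\}$. The sums telescope, and the mean becomes
$$\frac{\Delta+O(T^2h^{\beta-2})}L\sum_{j=0}^R\Big(1-\frac qL+O(h^\beta)\Big)^j=\frac\Delta q+O(T^2h^{\beta-2}).$$

Next we bound the terms omitted from (B.3). Set $\varpi_0=1$ and $\varpi_l=b_l^{2-\beta}$ for $l\ge1$. If $\sum_kl_k>J$, then $\prod_k\varpi_{l_k}\ge h^{2-\beta}$. Moreover,
$$\sum_l\varpi_l|u_{0,l}|\lesssim\Lambda T^2,\qquad\sum_l\varpi_l|u_{k,l}|\le\kappa+CH^2\quad(k\ge1).$$
Summing the geometric series in $j$ shows that the omitted terms contribute $O(\Lambda T^2h^{\beta-2})$ to the mean.

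It remains to control clipping. For $k\ge1$, (B.2) gives
$$\sum_l2^{-(D+1)l}\|U_{k,l}\|_{L^R}\le\kappa+C/\Lambda,\qquad\|U_{0,l}\|_{L^R}\lesssim(T/H)^2\,2^{(D+2)l}/\Lambda.$$
Apply the triangle inequality to (B.3). The norm of each product factorizes by independence. Multiplying it by $2^{(D+1)(J-\sum_kl_k)}\ge1$ and summing gives
$$\|W\|_{L^R}\lesssim2^{(D+1)J}\sum_{l\le J}2^{-(D+1)l}\|U_{0,l}\|_{L^R}\lesssim\frac{T^2H^D}{\Lambda h^{D+2}}\lesssim\frac1\Lambda.$$
Thus $\mathbb E|W-\bar W|\le\mathbb E|W|^R$ is negligible. ∎

### B.3. Proof of Proposition 4.2(b)

If $d=0$, the outputs are exactly i.i.d. from $P$ unless a training index is repeated. This has probability at most $N(N-1)/(2n)$. Now let $d\ge1$.

*There are enough stencils.* Color the dyadic cubes of each size with $4^d$ colors, so that cubes of one color have disjoint triples. Split the training set into $O(\Lambda)$ equal parts, one for each color and level, counting the proposals as an extra level. Extend each part to an infinite i.i.d. sequence. Successive observations in disjoint subcubes form independent i.i.d. sequences, and these supply independent stencils.

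Consider a cube of side $b\ge T$, so that $n'b^d\ge1$. W.o.p. each of its subcubes receives at least $cnb^d/\Lambda=c\Lambda^9n'b^d$ actual training points. Since $\nu_l\le\Lambda^4n'b_l^d$, w.o.p. the cube needs only $O(\Lambda^8n'b^d)$ stencils. If any cube runs short, let the generator return uniform responses. This event is negligible, so we may work with the infinite sequences.

*One call.* Put $\omega=T^\beta$ if $\beta\le2$, and $\omega=\Lambda T^2h^{\beta-2}$ otherwise. In both cases $\omega\le\Lambda^Cn^{-s/d}$. By Lemma B.1, or directly when $\beta\le2$, an attempt returns $y$ with subdensity
$$\tfrac12\,q(y)\,(1-\mathbb E\bar W)=\tfrac12f(x,y)+O(\omega).$$
This remains true after averaging over the proposal positions. Given $x$, the $R$ attempts are i.i.d., and they all fail with negligible probability. So one call, averaged over training, has conditional density $f(x,y)+O(\omega)$.

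*Many calls.* Consider the model in which each call has its own independent copy of the stored objects. Its outputs are i.i.d., so their law is within $O(\sqrt N\omega)$ of $P^{\otimes N}$.

Couple this model with the actual one by revealing first the covariates, then all $R$ proposals of every call, and then the probes. The models can be made to agree unless one of two events occurs:

- two covariates lie in the same dyadic cube of side $T$;
- for some $i$, the $i$th proposal pairs $(x,y)$ of two calls lie in the same dyadic cube of side $H$.

Outside these events, different calls read different proposal stencils and disjoint portions of the Poisson processes. In the independent model each proposal pair has density at most $L^2$. The two events therefore have probability at most
$$CN(N-1)(T^d+RH^D)\le\Lambda^CN(N-1)/n.\qquad∎$$

### B.4. Proof of the Upper Bound in Theorem 4.1

We may assume $\mathsf B+\mathsf V\le1$. If $\mathsf V=N(N-1)/n$, use $\hat g_{\rm NN}$. Otherwise put
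$$r_*=(\sqrt N/n)^{2/(2\beta+D)},\qquad\text{so that}\qquad\sqrt N\,r_*^\beta=\frac N{n\,r_*^{D/2}}.\tag{B.4}$$
This common value is $\mathsf V$. Since $\mathsf V\le1$, we have $N\le n$ and $r_*\le n^{-c}$.

If $nr_*^D\ge2^D\Lambda^3$, use $\hat g_r$ with $r=1/\lceil1/r_*\rceil$. If not, (B.4) gives $N^2/n\lesssim\Lambda^3\mathsf V^2\le\Lambda^3\mathsf V$, and $\hat g_{\rm NN}$ again suffices. ∎

## C. Proofs of the Lower Bounds

Take $\pi\equiv1$. Fix a training procedure, and let $\mathsf e$ be its worst-case error over the laws in $\mathcal P$ with this marginal.

Choose $c_1>0$ with $1-c_1>\max\{1/2,\,4\beta/(4\beta+D)\}$. At $N=\lfloor n^{1-c_1}\rfloor$ the term $\mathsf V$ is polynomially large. By monotonicity in $N$, it suffices to treat $N\le n^{1-c_1}$.

### C.1. A Generator Must Follow the Score

Let $\phi,w:\mathcal Z\to\mathbb R^K$, where $K$ and the sup norms of $\phi,w$ are at most polynomial in $n$. Assume $\int\phi(x,y)\,dy=0$ for all $x$. Draw $\theta\sim\mathrm N(0,I_K)$, and let $\bar\theta$ be $\theta$ with its coordinates clipped to $[-\Lambda,\Lambda]$. For $0<\varepsilon\le1$, define
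$$f_\theta=1+\varepsilon\langle\bar\theta,\phi\rangle,\qquad\Psi_\theta=\langle\bar\theta,w\rangle,\qquad S=\varepsilon\sum_{j=1}^n\frac{\phi(Z_j)}{f_\theta(Z_j)}.$$
The training data come from the law $P_\theta$ with density $f_\theta$. Expectations below include $\theta$, and $Pu$ denotes $\int u\,dP$.

**Lemma C.1.** *Suppose that $\|f_\theta-1\|_{C^\beta}\le1/2$ and $\|\Psi_\theta\|_\infty\lesssim\Lambda$ for all $\theta$. Let $\delta=\mathbb E[P_\theta\Psi_\theta]>0$ and $A=2\delta+\Lambda^3/\sqrt N$, and suppose that $|P_\theta\Psi_\theta|\le A$ w.o.p. Then, for every event $G$ determined by $\hat P$,*
$$\delta\le\mathbb E\big[\langle S,\hat Pw\rangle_+1_G\big]+CA\big(\mathsf e+\mathbb P(G^c)\big)+\mathrm{negl}.$$

*Proof.* Let $\bar\Psi$ be the average of $\Psi_\theta$ over a sample of size $N$, and let $\tau$ denote clipping to $[-4A,4A]$. For any i.i.d. sample, Hoeffding's inequality puts $\bar\Psi$ within $A$ of its mean w.o.p.

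For a real sample, it follows that $|\bar\Psi|\le2A$ w.o.p. and $\mathbb E\tau(\bar\Psi)=\delta+\mathrm{negl}$. Since $P_\theta\in\mathcal P$, a generated sample satisfies
$$\mathbb P(|\bar\Psi|>2A)\le\mathsf e+\mathrm{negl},\qquad\mathbb E\tau(\bar\Psi)\ge\delta-8A\mathsf e-\mathrm{negl}.$$
The generated sample is i.i.d. given $(\theta,\hat P)$. Therefore $\mathbb P(|\hat P\Psi_\theta|>3A)\le\mathsf e+\mathrm{negl}$. Outside that event, the conditional mean of $\tau(\bar\Psi)$ is $\tau(\hat P\Psi_\theta)+\mathrm{negl}$. Put $v=1_G\hat Pw$. Since $\bar\theta=\theta$ w.o.p.,
$$\delta\le\mathbb E\,\tau(\langle\theta,v\rangle)+CA\big(\mathsf e+\mathbb P(G^c)\big)+\mathrm{negl}.$$

Now fix the training data and the training randomness, so that $v$ is fixed. Let $F_\theta=\prod_jf_\theta(Z_j)$ be the likelihood. As $\tau$ is odd, $\tau(\langle\theta,v\rangle)$ has prior mean zero. As $0\le\tau'\le1$, Lemma E.2 gives
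$$\mathbb E_\theta\big[F_\theta\,\tau(\langle\theta,v\rangle)\big]\le\mathbb E_\theta\langle\nabla F_\theta,v\rangle_+,$$
where $\mathbb E_\theta$ integrates over the prior only.

When no coordinate is clipped, $\nabla F_\theta=F_\theta S$. The remaining values of $\theta$ have negligible probability, and $\nabla\log F_\theta$ is polynomially bounded. Integrate over the data with respect to Lebesgue measure, and over the training randomness, to finish. ∎

### C.2. The Term $\mathsf V$

**The family.** Let $1/r\in\mathbb N$ with $r\le n^{-c}$, and divide $\mathcal Z$ into $M=r^{-D}$ cubes $E$. Split each into halves $E^\pm$ along $y_1$, and put $w_E=1_{E^+}-1_{E^-}$.

Let $\phi_E$ be a rescaled copy of a fixed smooth function, supported inside $E$ and bounded by one. Take it odd under the reflection exchanging the halves, with $\int\phi_Ew_E=\kappa_0/M$ for a constant $\kappa_0>0$. With $\varepsilon=c_0r^\beta/\Lambda$ and $c_0$ small, $\|f_\theta-1\|_{C^\beta}\le1/2$. Also
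$$P_\theta\Psi_\theta=\frac{\kappa_0\varepsilon}M\sum_E\bar\theta_E^2.$$
So $\delta\asymp\varepsilon$, and Hoeffding's inequality gives $P_\theta\Psi_\theta\le2\delta$ w.o.p. Lemma C.1 applies. The summands of $S$ are centered given $\theta$, so
$$\mathbb E|S|^2\le2n\varepsilon^2.\tag{C.1}$$

Assume $N\ge2$, since otherwise $\mathsf V=0$. Take $r\asymp r_*$ from (B.4), and put
$$\sigma^2=\frac1{N^2}+\frac1{N\sqrt M}+\frac N{n^2}.$$
By (B.4),
$$n\sigma^2\lesssim1/\mathsf V+N/n,\qquad\sqrt N\,\delta\gtrsim\mathsf V/\Lambda.\tag{C.2}$$

**A collision statistic.** For a law $P'$ on $\mathcal Z$, let $m\in\mathbb R^{2M}$ be its vector of half-cube masses. Let $u$ be the uniform vector, and put $\rho=\rho(P')=|m-u|$. Then
$$|P'w|^2\le2\rho^2,\qquad\rho(P_\theta)^2\lesssim r^{2\beta+D}\asymp N/n^2.$$
For a sample of size $N$, let $\iota_i$ be the indicator vector of the half-cube containing the $i$th point. Define
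$$U=\frac1{N(N-1)}\sum_{i\ne j}\langle\iota_i-u,\iota_j-u\rangle.$$
For an i.i.d. sample from $P'$, this is the unbiased estimate of $\rho^2$, which is a squared MMD for the histogram kernel. Its Hoeffding decomposition is
$$U-\rho^2=\frac2N\sum_i\langle\iota_i-m,m-u\rangle+\frac1{N(N-1)}\sum_{i\ne j}\langle\iota_i-m,\iota_j-m\rangle.$$

The linear summands are bounded by $2\rho$ and have variance at most $\|m\|_\infty\rho^2\le(M^{-1}+\rho)\rho^2$. The degenerate kernel $k$ satisfies
$$|k|\le2,\qquad\mathbb Ek^2\le|m|^2,\qquad\sup_z\mathbb Ek(z,Z)^2\le2|m|,$$
because $0\preceq\mathrm{Cov}(\iota_1)\preceq\mathrm{diag}(m)$. Moreover $|m|\le M^{-1/2}+\rho$.

Apply Bernstein's inequality and Lemma E.3 at confidence level $e^{-\Lambda^2}$, and then Young's inequality. Uniformly in $P'$, w.o.p.,
$$|U-\rho^2|\le C\Lambda^4\big(\sigma^2+\sigma\rho+\sigma^{1/2}\rho^{3/2}\big)\le\tfrac12\rho^2+A_1,\qquad A_1=\Lambda^{17}\sigma^2.\tag{C.3}$$

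Let $G=\{\rho(\hat P)^2\le6A_1\}$. By (C.3), each of the following holds w.o.p.:

- a real sample has $|U|\le2A_1$;
- on $G^c$, a generated sample has $U>2A_1$;
- on $G$, a generated sample has $|U|\le10A_1$.

The first two give $\mathbb P(G^c)\le\mathsf e+\mathrm{negl}$. Next clip $U$ to $[-10A_1,10A_1]$ and compare its expectations for real and generated samples. The contribution of $G^c$ is nonnegative up to a negligible error, so
$$\mathbb E\big[\rho(\hat P)^21_G\big]\lesssim N/n^2+A_1\mathsf e.\tag{C.4}$$

**Conclusion.** Insert (C.1) and (C.4) into Lemma C.1, using Cauchy–Schwarz:
$$\delta\lesssim\delta\,\big(N/n+nA_1\mathsf e\big)^{1/2}+\big(\delta+\Lambda^3/\sqrt N\big)\,\mathsf e+\mathrm{negl}.$$
Since $N/n\le n^{-c_1}$, this and (C.2) force
$$\mathsf e\gtrsim\min\Big\{1,\ \frac1{nA_1},\ \frac{\sqrt N\delta}{\Lambda^3}\Big\}\gtrsim\min\{1,\ \Lambda^{-17}\mathsf V\}.\qquad∎$$

### C.3. The Term $\mathsf B$

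Let $d\ge1$. We construct a family satisfying the hypotheses of Lemma C.1, with
$$\delta\asymp n^{-s/d}/\Lambda\qquad\text{and}\qquad\langle S,\hat Pw\rangle\le\delta/2\ \text{ always}.$$
The lemma, with $G$ the whole space, then gives $\mathsf e\gtrsim\min\{1,\Lambda^{-4}\mathsf B\}$. Below, $a$ is a small constant chosen last. The constants in the comparisons between $\langle S,\hat Pw\rangle$ and $\delta$ do not depend on it.

**The case $\beta\le2$.** Divide $\mathbb T^d$ into cubes $Q$ of side $r\asymp an^{-1/d}$. Let $\chi_Q$ be a rescaled smooth bump inside $Q$, with values in $[0,1]$. Set
$$\phi_Q=\chi_Q(x)\cos2\pi y_1,\qquad w_Q=1_Q(x)\cos2\pi y_1,\qquad\varepsilon=c_0r^\beta/\Lambda.$$
As in Section C.2, $P_\theta\Psi_\theta$ is a constant multiple of $\varepsilon$ times the average of the $\bar\theta_Q^2$. So the hypotheses hold with $\delta\asymp\varepsilon$.

The $X$-marginal of $\hat P$ is uniform, so $|\hat Pw_Q|\le r^d$. Also $\sum_Q|S_Q|\le2n\varepsilon$. Hence $\langle S,\hat Pw\rangle\lesssim a^d\varepsilon$, which is at most $\delta/2$ for small $a$.

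**The case $\beta>2$.** Let $t=an^{-1/d}$. Take $b\asymp(at^2/n)^{1/(D+2)}$ with $1/b$ a multiple of 3, and put $\lambda=(t/b)^2$. For large $n$,
$$\lambda\le1,\qquad nb^D\asymp a\lambda.$$

Choose covariate cubes $Q$ of side $b$ whose triples tile the torus. Let $\chi_Q$ be a rescaled smooth cutoff with values in $[0,1]$, equal to one on $Q$ and supported inside $3Q$. Divide $[0,1]^p$ into cubes $I$ of side $b$. Let $\psi_I$ be a rescaled smooth bump inside $I$, with values in $[0,1]$ and integral $\mu\le b^p$.

Writing $x_Q$ for the center of $Q$ and $z=(x-x_Q)/b$, define vectors in $\mathbb R^{d+2}$ by
$$e_Q(x)=(1,\ z,\ |z|^2),\qquad v_Q(x)=(\lambda-|z|^2,\ 2z,\ -1).$$
They satisfy
$$\langle v_Q(x),e_Q(x')\rangle=\frac{t^2-|x-x'|^2}{b^2}.\tag{C.5}$$
Let $\phi$ and $w$ consist of the blocks
$$\phi_{Q,I}=\chi_Q(x)\,e_Q(x)\,(\psi_I(y)-\mu),\qquad w_{Q,I}=1_Q(x)\,v_Q(x)\,\psi_I(y),$$
and take $\varepsilon=c_0b^\beta/\Lambda$.

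Since $\sum_I|\psi_I-\mu|\le2$ and the $\psi_I$ have disjoint supports, the derivatives of $\langle\bar\theta,\phi\rangle$ of order $k$ are $O(\Lambda b^{-k})$. Thus $\|f_\theta-1\|_{C^\beta}\le1/2$. Clearly $\|\Psi_\theta\|_\infty\lesssim\Lambda$. By (C.5) with $x'=x$,
$$\delta=\varepsilon\,\mathbb E[\bar\theta_1^2]\,3^{-d}\lambda\sum_I\Big(\int\psi_I^2-\mu^2\Big)\asymp\varepsilon\lambda=\frac{c_0\,t^2b^{\beta-2}}\Lambda.$$
For fixed $a$, this has order $n^{-s/d}/\Lambda$.

There are at most $b^{-D}$ blocks of $\theta$, and changing one of them changes $P_\theta\Psi_\theta$ by $O(\Lambda b^D)$. McDiarmid's inequality gives, w.o.p.,
$$|P_\theta\Psi_\theta-\delta|\lesssim\Lambda^2b^{D/2}\lesssim\Lambda^2/\sqrt n.$$
So all hypotheses of Lemma C.1 hold.

Finally, take $x\in Q$ and $y\in I$. By (C.5),
$$\langle S,w(x,y)\rangle=\varepsilon\,\psi_I(y)\sum_j\chi_Q(X_j)\,\frac{t^2-|X_j-x|^2}{b^2}\cdot\frac{\psi_I(Y_j)-\mu}{f_\theta(Z_j)}.$$
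The first fraction is positive only when $|X_j-x|<t$, and it is then at most $\lambda$. Elsewhere on $3Q$ it is bounded below by $-C$. The second fraction lies in $[-2\mu,2]$. Therefore
$$\langle S,w(x,y)\rangle\le C\varepsilon\sum_j\Big(\lambda\,1\{|X_j-x|<t\}+b^p\,1\{X_j\in3Q\}\Big).$$
The right side does not depend on $y$, and $w$ vanishes when $x$ is outside the chosen cubes. Integrating against $\hat P$, whose $X$-marginal is uniform, gives
$$\langle S,\hat Pw\rangle\le C\varepsilon\,(\lambda nt^d+nb^D)\le C\varepsilon\lambda\,(a^d+a)\le\delta/2$$
for small $a$. Together with Section C.2, this completes the proof of Theorem 4.1. ∎

### C.4. Proof of Corollary 4.3

The term $\mathsf B$ reaches one at $N=n^{2s/d}$. The term $\mathsf V$ reaches one at $N\asymp n^{\max\{1/2,\,4\beta/(4\beta+D)\}}$. Both grow at least as fast as $\sqrt N$, so the logarithms in Theorem 4.1 shift the threshold by at most a power of $\Lambda$.

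Since $(d+2)/(d(D+2))\ge1/D$, we have $s/d\ge\beta/D$. When $D\le4\beta$, this gives $2s/d\ge4\beta/(4\beta+D)$. The smaller of the two thresholds is therefore $n^\gamma$. ∎

## D. Proof of Theorem 4.5

Use the family of Section C.2 with $1/r=\lceil(\sqrt N/\Lambda^4)^{1/\beta}\rceil$. Then $\delta\asymp\varepsilon\asymp\Lambda^3/\sqrt N$. Validity gives $\mathsf e\to0$, so Lemma C.1 yields
$$\varepsilon\lesssim\mathbb E\langle S,\hat Pw\rangle_+.\tag{D.1}$$

**Part (a).** By Bernstein's inequality, $\|S\|_\infty\lesssim\varepsilon\Lambda^2(1+\sqrt{nr^D})$ w.o.p. The $w_E$ have disjoint supports, so
$$\|\hat Pw\|_1\le2\,\mathrm{TV}(\hat P,P_\theta)+\|P_\theta w\|_1\le2\,\mathrm{TV}(\hat P,P_\theta)+r^\beta.$$
Thus (D.1) gives
$$\mathbb E\,\mathrm{TV}(\hat P,P_\theta)\ge c\Lambda^{-2}\min\{1,(nr^D)^{-1/2}\}-r^\beta.$$
Since $\alpha>2\beta/(2\beta+D)$, the last term is polynomially smaller than the first. This proves the lower bound.

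If $\alpha\ge2\beta/D$, any valid sequence attains the bound, and one exists by Corollary 4.3. If $\alpha<2\beta/D$, then $\alpha<\min\{\gamma,2\beta/D\}\le4\beta/(4\beta+D)$. Proposition 4.2(a), with bandwidth of order $(\Lambda\sqrt N)^{-1/\beta}$, gives both validity and the claimed accuracy.

**Part (b).** Now $nr^D\le n^{-c}$, so $P(\mathcal N)\lesssim nr^D$ is polynomially small for every $P\in\mathcal P$.

Let $n_E$ be the number of training pairs in the cube $E$. We have $|S_E|\le2\varepsilon n_E$, and every occupied cube lies in $\mathcal N$. Hence
$$\langle S,\hat Pw\rangle\le2\varepsilon\,\big(\max_En_E\big)\,\hat P(\mathcal N).$$
For a large constant $k$,
$$\mathbb P\big(\max_En_E\ge k\big)\le M(2nr^D)^k\le n^{-2}.$$
So (D.1) gives $1\lesssim k\,\mathbb E\hat P(\mathcal N)+1/n$. This bounds the average over $\theta$ from below, and some $P_\theta$ satisfies the claim. ∎

## E. Technical Results

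The following standard results were used above. Their constants are universal.

**Lemma E.1 (Bernstein's inequality, moment form).** *Let $\Sigma$ be a sum of independent variables bounded by $b$, or a compound Poisson sum with jumps bounded by $b$. For $k\ge2$,*
$$\|\Sigma-\mathbb E\Sigma\|_{L^k}\le C\big(\sqrt{k\operatorname{Var}\Sigma}+kb\big).$$

**Lemma E.2 (Gaussian covariance identity; Houdré and Pérez-Abreu, 1995).** *Let $\theta,\theta'$ be independent standard Gaussian vectors, and let $F_1,F_2$ be Lipschitz. Then*
$$\operatorname{Cov}\big(F_1(\theta),F_2(\theta)\big)=\int_0^1\mathbb E\big\langle\nabla F_1(\theta),\ \nabla F_2(u\theta+\sqrt{1-u^2}\,\theta')\big\rangle\,du.$$

**Lemma E.3 (Giné, Latała and Zinn, 2000; see Giné and Nickl, 2016, Section 3.4).** *Let $Z_1,\dots,Z_N$ be i.i.d. Let $k$ be bounded and symmetric, with $\mathbb Ek(z,Z_1)=0$ for all $z$. For $u\ge1$, with probability at least $1-Ce^{-u}$,*
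$$\Big|\sum_{i\ne j}k(Z_i,Z_j)\Big|\le Cu^2\Big(N\|k\|_{L^2}+\sqrt N\sup_z\|k(z,\cdot)\|_{L^2}+\|k\|_\infty\Big).$$
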